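# A Short Convergence Proof for the Marcotte–Zhu Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcotte and Zhu proved that their analytic center cutting plane method, applied to a Lipschitz variational inequality on a bounded polyhedron with nonempty interior, either stops at a solution or has a solution among its cluster points, provided the dual problem is solvable. We give a short, self-contained proof in which a midpoint inequality and compactness replace the complexity analysis behind the original argument. The proof covers approximate centers and requires only continuity of the mapping. It gives no polynomial iteration bound.

**Keywords:** variational inequalities, cutting planes, analytic centers, Minty condition

## 1. Introduction. Setting and notation

Marcotte and Zhu [7] extended the analytic center method of Goffin et al. [4] to Lipschitz variational inequalities on polytopes whose dual problem has a solution, a class that contains many quasimonotone problems. Their convergence theorem [7, Theorem 1] is derived from the *finite cut property*, which says that no ball survives all the cuts. That property is taken from the complexity analysis of Goffin, Luo and Ye [3], which requires local estimates for the logarithmic barrier, a lower bound on its Hessian, and a determinant argument.

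This note proves the theorem without that analysis, from one observation: *a cut that nearly repeats an earlier cut reduces the largest product of the slacks by a large factor.* By compactness, every sufficiently late cut nearly repeats an earlier one. The largest product therefore decays faster than any geometric sequence, which is impossible if the cuts stay uniformly away from a dual solution. No Hessians or determinants are involved, and the nested balls and repeated subsequence extractions of [7] are not needed. The only outside result used, beyond elementary analysis, is the classical existence theorem that makes the auxiliary problem of the algorithm solvable.

Let $X=\{x\in R^n: Ax\le b\}$ be a bounded polyhedron with nonempty interior, where $A$ has no zero row,¹ and let $F:X\to R^n$ be continuous. The solution sets of the *primal* and *dual* (or Minty) variational inequalities are

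$$X_P^*=\{x^*\in X:\ \langle F(x^*),\,x-x^*\rangle\ge 0\quad\forall x\in X\},$$

$$X_D^*=\{y^*\in X:\ \langle F(x),\,x-y^*\rangle\ge 0\quad\forall x\in X\}.$$

The primal gap function $g_P(x)=\max_{y\in X}\langle F(x),x-y\rangle$ is continuous and nonnegative on $X$, and it vanishes exactly on $X_P^*$. For an affine function $s$ we write $\|s\|_X=\max_{x\in X}|s(x)|$. This is a norm on the $(n+1)$-dimensional space of affine functions.

Let a polytope $Q$ be described by affine inequalities $\sigma_i(x)\ge0$, $i=1,\dots,N$, and let $\Phi=\prod_i\sigma_i$ be the product of the slacks. For $\theta\in(0,1]$, we call $\hat x\in Q$ a *$\theta$-center* of $Q$ (with this description) if

$$\Phi(\hat x)\ \ge\ \theta\max_Q\Phi\ >\ 0. \tag{1}$$

The analytic center is the case $\theta=1$. Proposition 2 shows that the usual approximate centers also satisfy (1).

## 2. The algorithm and its convergence

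We first describe the cut used in [7]. Let $\Gamma:X\times X\to R^n$ be continuous and satisfy, for some $\beta>0$,

$$\langle\Gamma(y,x)-\Gamma(z,x),\,y-z\rangle\ge\beta\|y-z\|^2\quad\forall x,y,z\in X. \tag{2}$$

For $x\in X$, let $w(x)\in X$ solve the auxiliary problem

$$\langle F(x)+\Gamma(w(x),x)-\Gamma(x,x),\ y-w(x)\rangle\ge0\quad\forall y\in X. \tag{3}$$

Such a point exists because a variational inequality with a continuous mapping on a nonempty compact convex subset of $R^n$ has a solution [6, Chapter I]. Put $d(x)=w(x)-x$. If $d(x)=0$, then (3) says that $x\in X_P^*$.

Fix $\alpha\in(0,\beta)$ and $\rho\in(0,1)$. Let $t(x)$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which

$$\langle F(x+t\,d(x)),\,-d(x)\rangle\ge\alpha\|d(x)\|^2, \tag{4}$$

and set $G(x)=F(x+t(x)d(x))$. The first proposition is a uniform version of Propositions 2 and 3 of [7]. It rests on the same computations, with uniform continuity in place of a Lipschitz constant.

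**Proposition 1.** *For every $\delta>0$ there is $c>0$ such that, whenever $x\in X$ and $\|d(x)\|\ge\delta$, the step $t(x)$ exists and*

$$\langle G(x),\,x-y^*\rangle\ge c\quad\forall y^*\in X_D^*.$$

**Proof:** Write $d=d(x)$. Taking $y=x$ in (3) and using (2) gives $\langle F(x),-d\rangle\ge\beta\|d\|^2$. Since $F$ is uniformly continuous and $X$ is bounded, there is $\tau\in(0,1]$, independent of $x$, such that $\|F(x+td)-F(x)\|\le(\beta-\alpha)\delta$ for $0\le t\le\tau$. For these $t$,

$$\langle F(x+td),-d\rangle\ge\beta\|d\|^2-(\beta-\alpha)\delta\|d\|\ge\alpha\|d\|^2 .$$

Hence $t(x)$ exists and $t(x)\ge\rho\tau$. With $y=x+t(x)d\in X$, inequality (4) and the definition of $X_D^*$ give

$$\langle G(x),x-y^*\rangle=t(x)\langle F(y),-d\rangle+\langle F(y),y-y^*\rangle\ge\rho\tau\alpha\delta^2=:c.\qquad\square$$

The approximate centers of [3, 4] are defined by a perturbed optimality system with a fixed tolerance $\eta<1$ (see also [10, Section 3]). The following standard estimate reduces them to (1), with a constant that does not depend on the number of cuts. It is not needed for exact centers.

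**Proposition 2.** *Let $\sigma_i(x)=b_i-\langle a_i,x\rangle$, $i=1,\dots,N$, describe a polytope $Q$, and let all $\sigma_i(\hat x)$ be positive. Suppose that, for some $\lambda\in R^N$ and $\eta\in[0,1)$,*

$$\sum_i\lambda_ia_i=0,\qquad \sum_i\big(\lambda_i\sigma_i(\hat x)-1\big)^2\le\eta^2. \tag{5}$$

*Then $\hat x$ is a $\theta$-center of $Q$ with $\theta=\exp(-\eta^2/(1-\eta))$.*

**Proof:** Put $u_i=\lambda_i\sigma_i(\hat x)$. Then $u_i\ge1-\eta>0$, so $\lambda_i>0$. By (5), $\sum_i\lambda_i\sigma_i(x)=\sum_iu_i$ for every $x$. For $x\in Q$, apply $v\le e^{v-1}$ to the nonnegative numbers $\lambda_i\sigma_i(x)$ and $1/u_i$:

$$\frac{\Phi(x)}{\Phi(\hat x)}=\prod_i\frac{\lambda_i\sigma_i(x)}{u_i}\le\exp\sum_i\Big(u_i+\frac1{u_i}-2\Big)=\exp\sum_i\frac{(u_i-1)^2}{u_i}\le\exp\frac{\eta^2}{1-\eta}.\qquad\square$$

Line searches that produce separating hyperplanes for merely continuous mappings are familiar from projection methods; see Solodov and Svaiter [9]. More recently, Anagnostides et al. [1] combined cuts having a uniform margin, as in Proposition 1, with the ellipsoid method, and obtained a polynomial-time algorithm for approximate solutions when $F$ is Lipschitz and $X_D^*\neq\emptyset$. Their volume argument concerns a different algorithm. Zeng [10] adapted the method of [7] to convex bodies, invoking the theorem of [7] in his analysis. The method of [7], written in terms of slacks, is the following.

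**EXTENDED ANALYTIC CENTER CUTTING PLANE ALGORITHM**

**Step 0** (initialization). Fix $\theta\in(0,1]$ and $\epsilon\ge0$. Set $k=0$ and $X^0=X$.

**Step 1** (centering). Choose a $\theta$-center $x^k$ of $X^k$, described by $Ax\le b$ and all previous cuts.

**Step 2** (stopping test). If $g_P(x^k)\le\epsilon$, stop.

**Step 3** (auxiliary problem). Compute $w(x^k)$ from (3).

**Step 4** (line search). Compute $t(x^k)$ and $G(x^k)$ from (4).

**Step 5** (cut). Put $s_k(x)=\langle G(x^k),x^k-x\rangle$ and $X^{k+1}=\{x\in X^k:s_k(x)\ge0\}$. Replace $k$ by $k+1$ and go to Step 1. $\square$

Denote the product of the slacks of $X^k$, and its maximum, by

$$\Phi_k(x)=\prod_i(b-Ax)_i\prod_{j<k}s_j(x),\qquad P_k=\max_{X^k}\Phi_k .$$

The strategy of bounding $P_k$ from above and from below comes from [3]; see also Nesterov [8] and the exposition in [2, Section 5]. Comparing a cut with a nearby earlier one goes back to Kelley's convergence proof [5] for his cutting plane method. Our contribution is inequality (6), which lets such a comparison supply the upper bound.² We have not found it in the literature.

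**Proposition 3.** *Let $s_0,s_1,\dots$ be any affine functions with $\sup_k\|s_k\|_X<\infty$, and define $X^k$, $\Phi_k$ and $P_k$ as above. Fix $\theta\in(0,1]$, and suppose that each $s_k$ vanishes at a $\theta$-center $x^k$ of $X^k$. Then*

$$P_{k+1}\le\Big(1+\frac4\theta\Big)\,\|s_k-s_j\|_X\;P_k\qquad\text{for all } j<k, \tag{6}$$

*and consequently $P_{k+1}/P_k\to0$.*

**Proof:** Put $r=\|s_k-s_j\|_X$. Let $x$ maximize $\Phi_{k+1}$ on $X^{k+1}$, and let $z=(x+x^k)/2\in X^k$. Every factor $\sigma$ of $\Phi_k$ is affine and nonnegative on $X^k$, so

$$\sigma(x)\,\sigma(x^k)\le\sigma(z)^2 .$$

For the factor $s_j$ we use a different bound. Since $0\le s_j(x)\le2s_j(z)$ and $0\le s_j(x^k)=s_j(x^k)-s_k(x^k)\le r$,

$$s_j(x)^2\,s_j(x^k)\le4r\,s_j(z)^2 .$$

Multiplying these inequalities, one for each factor, yields

$$s_j(x)\,\Phi_k(x)\,\Phi_k(x^k)\le4r\,\Phi_k(z)^2\le4rP_k^2 .$$

As $\Phi_k(x^k)\ge\theta P_k>0$, we get $s_j(x)\Phi_k(x)\le4rP_k/\theta$. Therefore

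$$P_{k+1}=s_k(x)\Phi_k(x)\le\big(s_j(x)+r\big)\Phi_k(x)\le\Big(\frac4\theta+1\Big)rP_k,$$

which is (6).

Finally, $\min_{j<k}\|s_k-s_j\|_X\to0$. Otherwise infinitely many of the $s_k$ would lie at mutual distances bounded away from zero, which is impossible for a bounded sequence in a finite-dimensional space. $\square$

**Theorem 1.** *Let $X$ be a bounded polyhedron with nonempty interior, let $F$ be continuous on $X$, and let $X_D^*$ be nonempty. Then the algorithm above is well defined, and the following hold.*

(i) *If $\epsilon=0$, either it stops at a point of $X_P^*$, or the infinite sequence $\{x^k\}$ has a subsequence converging to a point of $X_P^*$.*

(ii) *If $\epsilon>0$, it stops after finitely many iterations.*

*In particular, this applies to exact analytic centers, and to approximate centers satisfying (5) with a fixed $\eta<1$.*

**Proof:** Fix $y^*\in X_D^*$. It is a limit of interior points of $X$, and $\Phi_0$ is positive at every interior point.

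If the algorithm does not stop at $x^k$, then $x^k\notin X_P^*$, so $d(x^k)\ne0$. By Proposition 1, the line search terminates and $s_k(y^*)>0$. By induction, all slacks of $X^{k+1}$ are positive at the interior points of $X$ close enough to $y^*$. Thus $P_{k+1}>0$, and the next center exists.

Suppose that the algorithm never stops. We claim that $\inf_k\|d(x^k)\|=0$. If not, Proposition 1 gives $c>0$ with $s_k(y^*)\ge c$ for all $k$. Since $F$ is bounded on $X$, the functions $s_k$ are uniformly bounded on $X$ and have uniformly bounded gradients. An interior point $z$ of $X$ close enough to $y^*$ therefore satisfies $s_k(z)\ge c/2$ for all $k$. Hence $z\in X^k$ and

$$P_k\ge\Phi_0(z)\,(c/2)^k\qquad\text{for all }k,$$

with $\Phi_0(z)>0$. This contradicts $P_{k+1}/P_k\to0$ (Proposition 3) and proves the claim.

As no $d(x^k)$ is zero and $X$ is compact, there is a subsequence along which $d(x^k)\to0$ and $x^k\to\bar x\in X$. Along it, $w(x^k)\to\bar x$ as well. Passing to the limit in (3) with $x=x^k$ gives

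$$\langle F(\bar x),\,y-\bar x\rangle\ge0\quad\forall y\in X,$$

so $\bar x\in X_P^*$. This proves (i). Along the same subsequence $g_P(x^k)\to g_P(\bar x)=0$, so an infinite run is impossible when $\epsilon>0$. This proves (ii). The last assertion follows from Proposition 2. $\square$

## Notes

1. Boundedness is not listed in the statement of [7, Theorem 1], but compactness of $X$ is assumed in that paper's introduction and used in its proof. An analytic center requires both boundedness and positive slacks. Theorem 1(i) with $F$ Lipschitz is the theorem of [7], whose alternative of stopping at an exact solution corresponds to $\epsilon=0$.

2. Proposition 3 also yields the finite cut property. Scale the cuts to have unit normals, which does not change the $\theta$-centers. A ball with center $z$ and radius $R>0$ contained in every $X^k$ would then force $P_k\ge\Phi_0(z)R^k$, which Proposition 3 excludes. The longer analysis of [3] gives more, namely an iteration bound polynomial in $n$ and $1/R$. The convergence theorem makes no use of that bound.
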